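# Online versus Offline Coverage Maximization: A Characterization via One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an offline approximation ratio can always be matched online when the rewards are weighted threshold potential (WTP) functions. This is known for linear rewards under any constraint, and for WTP rewards under matroids. For general constraints we prove an all-or-nothing law. We construct downward-closed constraints, with polynomial-time membership, over which every WTP function can be maximized offline within $1-1/e-\varepsilon$. If one-way functions exist, then for every constant $\alpha>0$ an efficient oblivious adversary forces linear $\alpha$-regret on every efficient policy, using only coverage functions with disjoint clauses. If one-way functions do not exist, no efficient adversary separates the online ratio from the offline ratio under any constraint. Against unbounded adversaries, the separation also follows from a worst-case hypothesis on NP queries.

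## 1 Introduction

In online submodular maximization (OSM), a policy picks a feasible set in each round and only then learns that round's reward function [2]. Its $\alpha$-regret is the amount by which it falls short of $\alpha$ times the total reward of the best fixed set. The natural target for $\alpha$ is the ratio achievable offline in polynomial time.

Two general reductions reach this target. Kakade, Kalai and Ligett [4] handle *every constraint* that has an approximation algorithm, provided that the rewards are linear in a known list of features. Si Salem et al. [1] handle the much richer class of *weighted threshold potentials* (WTP), provided that the constraint is a matroid. They run online convex optimization (OCO) on a concave relaxation, and round without looking at the reward. A common generalization would turn any offline algorithm for WTP functions, under any constraint, into an online policy.

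We determine when such a generalization can fail. Our contributions are as follows (see also Table 1).

- We construct downward-closed constraints with a polynomial-time $(1-1/e-\varepsilon)$-approximation for **all** WTP functions. If one-way functions exist, **no constant ratio** is attainable online. The hard rewards are scaled rank functions of partition matroids, and they are revealed in full. No oracle is involved.
- We show that one-way functions are **necessary**. Any gap between the two ratios that an efficient adversary can enforce, however small and under whatever constraint, yields a one-way function.
- For unbounded adversaries, we obtain the same separation from a **worst-case** hypothesis, namely that $\log N\log\log N$ queries to NP cannot be replaced by $O(\log N)$ queries and randomness.

Our constraints are designed for this purpose. The offline algorithm reads the parameters of a WTP function, as in [1], and is not claimed to handle arbitrary submodular functions.

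| Source | Rewards | Constraint | Offline ratio | Online ratio |
|---|---|---|---|---|
| [4] | linear | any | $\alpha$ | $\alpha$ |
| [3] | monotone submodular | matroid | $1-1/e$ | $1-1/e-\varepsilon$ |
| [1] | WTP | matroid | $1-1/e$ | $1-1/e$ |
| **Theorem 1** | WTP | downward-closed family | $1-1/e-\varepsilon$ | no constant |

*Table 1: Polynomial-time ratios. The last entry assumes one-way functions.*

Sections 2–4 cover related work, tools and the model. Section 5 gives the separation, and Section 6 gives the converse and the worst-case version. We conclude in Section 7. Longer proofs are in the appendices.

## 2 Related Work

**Offline-to-Online Reductions.** The oracle complexity of [4] was improved in [5, 6]. These reductions also cover coverage functions with clauses of bounded size, which are linear in polynomially many features. For nonlinear rewards, there are reductions from exact or nearly exact oracles [7, 8] and from robust greedy algorithms [9]. Offline ratios have been matched for unconstrained submodular maximization [10] and for matroids [1, 3], recently even with bandit feedback [11].

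**Separations.** Hazan and Koren [12] rule out a general reduction for unstructured rewards in an oracle model. Roughgarden and Wang [10] ask whether a natural problem separates the two settings; in our result the objective class is natural and the constraint is not. Online hardness is also known for min–max objectives [13] and for a class of continuous losses [14]. Closest to our work, Blum [15] separates PAC learning from mistake-bound learning using one-way functions, and Bun [16] extends this to private learning. Those papers design the concept class. Here the reward class is given, and the offline algorithm must succeed on each of its members.

**Techniques.** The ordered chain of secrets is Blum's idea, and PCP-encoded signatures appear in Ullman and Vadhan [17]. Our comparison of levels adapts the shifted queries of private information retrieval [18]. Extraction combines conditioning on a random tuple, as in Feige and Kilian [19], with a count in the spirit of Bondy [20]. Decoding combines low-degree approximation [21] with soft list decoding [22]. The converse follows the extrapolation idea of Impagliazzo and Levin [23]. The worst-case version adapts Krajíček's counting of counterexamples [24].

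## 3 Technical Preliminary

**Weighted Threshold Potentials.** A WTP function on a ground set $V$ has the form $f(S)=\sum_\ell c_\ell\min\{b_\ell,w_\ell(S)\}$. Each $w_\ell$ is additive, and all parameters are explicitly listed nonnegative rationals. After replacing $b_\ell$ by $\min\{b_\ell,w_\ell(V)\}$, dropping zero terms and rescaling, we may assume that
$$f(S)=\sum_\ell c_\ell\min\{1,w_\ell(S)\},\qquad \sum_\ell c_\ell=f(V).\tag{1}$$
We call $\Psi(S)=\min\{1,w(S)\}$ a *potential*. A *clause* is a set $C$, with potential $\mathbf 1[S\cap C\ne\emptyset]$. A coverage function is a nonnegative combination of such potentials. WTP functions are monotone and submodular. For nonnegative functions with these two properties, the greedy algorithm attains $1-1/e$ under a cardinality constraint [26].

**Codes and Proofs.** We use two standard constructions.

**Fact 1** (Reed–Solomon concatenated with Hadamard [27]). *For every $s$ and $\nu>0$ there is an injective linear map $\mathrm{Enc}:\mathbb F_2^s\to\mathbb F_2^{k_0}$, with $k_0$ a power of two, with the following property. In deterministic time $\mathrm{poly}(s/\nu)$ one can encode, and one can list all messages whose codeword agrees with a given word on at least a $(1+\nu)/2$ fraction of positions.*

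A repeated codeword can be list-decoded by decoding each copy.

**Fact 2** (PCPs of proximity [28, 29]). *For every fixed $\delta>0$, a Boolean circuit with input $x$ can be converted in polynomial time into a list of tests, each reading $O_\delta(1)$ bits of $x$ and of an auxiliary string. From an accepted $x$, one can efficiently compute an auxiliary string that passes all tests. If more than a $\delta$ fraction of the tests pass, then $x$ is within relative distance $\delta$ of an accepted input.*

This follows by repeating one fixed tester. The construction is therefore uniform in $\delta$, and the number of tests can be made a power of two.

We also use $D$-wise independent uniform maps between sets whose sizes are powers of two. Random polynomials of degree less than $D$ over a binary field provide them.

**One-Way Functions.** Security is against uniform probabilistic polynomial time.

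**Fact 3.** *(a) [30] If one-way functions exist, there is a signature scheme with deterministic verification that is existentially unforgeable under adaptive chosen-message attacks.*

*(b) [31] Suppose they do not exist. Let $F$ be a polynomial-time function on strings of length $\mathrm{poly}(\lambda)$, and let $P$ be a polynomial. Then there is an efficient randomized algorithm $I$ such that, for infinitely many $\lambda$ and uniform $x$, the pairs $(x,F(x))$ and $(I(F(x)),F(x))$ are within total variation distance $1/P(\lambda)$.*

## 4 Problem Formulation

A *constraint family* assigns to each instance a ground set $V$ and a nonempty downward-closed $\mathcal X\subseteq2^V$. Instances are padded to length $n=|V|$. An *offline $\alpha$-approximation* receives an instance and a WTP function $f$. It runs in randomized polynomial time and returns $S\in\mathcal X$ with $\mathbb E f(S)\ge\alpha\max_{\mathcal X}f$.

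An *efficient policy* receives an instance, a horizon $T$ in unary, and the past WTP rewards $f_1,\dots,f_{t-1}:2^V\to[0,1]$. It selects $S_t\in\mathcal X$ in randomized polynomial time. Its $\alpha$-regret is
$$\alpha\max_{S\in\mathcal X}\sum_{t=1}^Tf_t(S)-\mathbb E\sum_{t=1}^Tf_t(S_t).$$
The ratio $\alpha\in(0,1]$ is *attainable online* if some efficient policy has $\alpha$-regret at most $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ on all instances and sequences.

An *efficient adversary* receives $(1^\lambda,1^T)$. In randomized polynomial time it outputs an instance, of size bounded by a polynomial in $\lambda$ alone, together with $f_1,\dots,f_T$. It *refutes* $\alpha$ if there is a constant $c>0$ with the following property: for every efficient policy and every polynomial horizon $T(\lambda)$, the expected $\alpha$-regret is at least $cT$ for all large $\lambda$. A refuted ratio is not attainable online.

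## 5 Separating Online from Offline Maximization

Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a constraint family such that:*

1. *membership in $\mathcal X$ is decidable in polynomial time;*
2. *WTP functions have an offline $(1-1/e-\varepsilon)$-approximation;*
3. *if one-way functions exist, every constant $\alpha>0$ is refuted by an efficient adversary whose rewards are scaled rank functions of partition matroids.*

The valuable feasible sets come in *levels*. A set of level $\tau$ earns well in rounds $t\le\tau$ and poorly afterwards, and building it requires a signature on $\tau$. The reward of round $t$ discloses a signature on $t$, one round too late for the policy.

The main work is the offline guarantee. An arbitrary WTP function can favor a set that we cannot yet build in two ways: it can favor that set's level, or it can favor that particular set. We show that in either case a suitable signature can be computed from the function.

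### 5.1 A Single Block

An instance is a triple $(\gamma,\lambda,\mathrm{Ver})$. Here $\gamma\le\varepsilon/20$ is the inverse of a power of two, $\lambda\ge4$ is an integer, and $\mathrm{Ver}$ is any circuit of size at most $\lambda$.

Let $d=\lceil\log_2\lambda\rceil$. The *levels* are $0,\dots,d^d-1$, so their number is superpolynomial in $\lambda$. A *ticket* is a pair $m=(\tau,\sigma)$ consisting of a level and a $\lambda$-bit string. It is *valid* if $\tau=0$ or $\mathrm{Ver}(\tau,\sigma)=1$.

Call a quantity *tame* if it is at most $\lambda^{c(\gamma)}$ for a computable function $c$. In Lemmas 1 and 2, each running time is a tame factor times a polynomial in the input length, and this polynomial does not depend on $\gamma$.

**Lemma 1.** *One can construct a set $U$ and a binary vector space $\Omega$ of seeds, both of tame size, and compute a set $X_\tau(\omega)\subseteq U$ from any level $\tau$ and seed $\omega$. Writing $X_\tau$ for this set under a uniform seed, the following hold.*

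*(a) $\Pr[X_\tau\neq\emptyset]\le\gamma$.*

*(b) From a valid ticket $m$ of level $t$, one can compute a clause $C_m\subseteq U$. The probability that $X_\tau$ meets $C_m$ is at least $\gamma(1-\gamma)$ if $t\le\tau$, and at most $3\gamma^2$ if $t>\tau$.*

*(c) Given a list of potentials on $U$, and $1/\rho$ in unary, a randomized algorithm outputs a nonempty list of valid tickets. For each fixed level $\tau^*$, with probability at least $1-\gamma$, some output ticket has a level $\tau$ such that every given potential satisfies*
$$\mathbb E\,\Psi(X_{\tau^*})\le(1+4\gamma)\,\mathbb E\,\Psi(X_\tau)+\rho.$$

*(d) One can list a tame number of palettes, each a collection of at most $d^2+1$ subsets of $U$, such that every $X_\tau(\omega)$ is a disjoint union of at most $d+1$ members of one palette.*

The proof is in Appendix A. Part (c) says that potentials which favor a level must disclose a ticket for a level that is nearly as good.

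### 5.2 The Constraint

Let $q=|\Omega|$ and $V=[k]\times U$. We call $\{j\}\times U$ the $j$-th *block*, and write $S_j\subseteq U$ for the part of $S$ in it. A codeword of the ticket will determine the seed used in each block. The next lemma, proved in Appendix B, deals with functions that favor one particular codeword.

**Lemma 2.** *There is a tame $k_0$ such that, for every power of two $k\ge k_0$, there is an efficiently computable map $\mathrm{cw}$ from tickets to $\Omega^k$ with the following property. Given $\mathbf r\in\Omega^k$ and WTP functions $g_1,\dots,g_k:2^U\to[0,1]$, one can deterministically compute a list that contains every ticket $m=(\tau,\sigma)$ for which $\boldsymbol\omega=\mathrm{cw}(m)+\mathbf r$ satisfies*
$$\sum_jg_j(X_\tau(\omega_j))\ \ge\ \sum_j\mathbb E\,g_j(X_\tau)+\gamma^4k.\tag{2}$$

Fix a tame power of two $k$ that exceeds $k_0$, $5q^2/\gamma^7$, and all tame factors in the two lemmas. Their algorithms then run in polynomial time, with an exponent independent of $\gamma$. Set $k'=\gamma^2k$.

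Choose an even $D\ge2$, depending only on $\varepsilon$, with $1/D!\le\varepsilon/2$. Let $\mathcal R$ be a list of $k^D$ *shifts* in $\Omega^k$ such that a random shift has uniform, $D$-wise independent coordinates.

A pair $(m,\mathbf r)$ with $\mathbf r\in\mathcal R$ is *admissible* if $m=(\tau,\sigma)$ is valid and each seed occurs between $k/(2q)$ and $3k/(2q)$ times in $\boldsymbol\omega=\mathrm{cw}(m)+\mathbf r$. For valid $m$, Chebyshev's inequality and a union bound give
$$\Pr_{\mathbf r}[(m,\mathbf r)\text{ is not admissible}]\le4q^2/k<1.\tag{3}$$
Define $S(m,\mathbf r)=\bigcup_j\{j\}\times X_\tau(\omega_j)$.

**Definition 1.** A set $S\subseteq V$ belongs to $\mathcal X$ if

- (i) $S$ meets at most $(1+4\gamma)k'$ blocks, or
- (ii) $S\setminus S(m,\mathbf r)$ meets at most $k'$ blocks for some admissible pair $(m,\mathbf r)$.

This family is downward-closed.

**Lemma 3.** *Membership in $\mathcal X$ is decidable in polynomial time. For a feasible set that violates (i), the algorithm also returns a pair as in (ii).*

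*Proof.* Let $I$ be the set of blocks met by $S$, and suppose $|I|>(1+4\gamma)k'$. Put $g_j(X)=\min\{1,|X|\}$ for $j\in I$, and $g_j=0$ otherwise.

For a pair as in (ii), the left side of (2) is at least $|I|-k'$. By Lemma 1(a), the sum on the right is at most $\gamma|I|$. The difference is at least $(3\gamma-4\gamma^2)k'\ge\gamma^4k$, so (2) holds. It therefore suffices to run Lemma 2 for every shift and check each candidate. ∎

### 5.3 The Offline Algorithm

Write $f$ as in (1), and let $\Psi_{\ell j}(X)=\min\{1,w_\ell(\{j\}\times X)\}$. Then
$$f(S)=\sum_\ell c_\ell\min\Big\{1,\sum_j\Psi_{\ell j}(S_j)\Big\}.$$
For a level $\tau$, consider the concave relaxation
$$\Lambda_\tau=\max_{\mathbf y\in[0,1]^k,\ \sum_j y_j\le k'}\ \sum_\ell c_\ell\min\Big\{1,\sum_j\big(y_j\Psi_{\ell j}(U)+\mathbb E\,\Psi_{\ell j}(X_\tau)\big)\Big\}.$$
Since $\min\{1,x\}=\min_{\theta\in[0,1]}(1-\theta+\theta x)$, linear programming duality provides multipliers $\theta_\ell\in[0,1]$ such that
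$$\Lambda_\tau=\sum_\ell c_\ell(1-\theta_\ell)+M+\sum_j\mathbb E\,g_j(X_\tau).\tag{4}$$
Here $g_j=\sum_\ell c_\ell\theta_\ell\Psi_{\ell j}$, and $M$ is the sum of the $k'$ largest values $g_j(U)$.

**Algorithm 1.**

1. Greedily select $(1+4\gamma)k'$ whole blocks, and record the result as a candidate.
2. Apply Lemma 1(c) to all $\Psi_{\ell j}$, with $\rho=\gamma^3/k$.
3. For each output ticket $m$, of level $\tau$, compute $\mathbf y$ and $\boldsymbol\theta$ for $\Lambda_\tau$. Then do both of the following.
   - **Round.** Draw $\mathbf r\in\mathcal R$ uniformly. Add each whole block $j$ to $S(m,\mathbf r)$ independently with probability $(1-\gamma)y_j$. Record the result if it is feasible.
   - **Decode.** If $M>0$, let $H$ be the $\gamma k'$ blocks with the largest $g_j(U)$. For every shift, apply Lemma 2 to the functions $(\gamma k'/M)g_j$ for $j\notin H$ and $0$ for $j\in H$. For each admissible pair found, greedily add $k'$ whole blocks to its set and record the result.
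4. Return the best candidate.

**Lemma 4.** *Algorithm 1 is an offline $(1-1/e-\varepsilon)$-approximation on every instance.*

The proof is in Appendix C. Unlike the rounding in [1], this algorithm needs the objective in order to round, because the objective supplies the ticket.

### 5.4 The Online Lower Bound

For a valid ticket $m$, define
$$f_m(S)=\frac1k\sum_{j=1}^k\mathbf 1[S_j\cap C_m\ne\emptyset].$$
Its clauses are disjoint, so $kf_m$ is the rank function of a partition matroid.

**Lemma 5.** *Let $m$ be a valid ticket of level $t$.*

*(a) Every admissible pair $(m',\mathbf r)$ of level at least $t$ satisfies $f_m(S(m',\mathbf r))\ge\gamma/3$.*

*(b) If $S\in\mathcal X$ and $f_m(S)>6\gamma^2$, then the algorithm of Lemma 3, run on $S$, returns a valid ticket of level at least $t$.*

*Proof.* For an admissible pair, the seed frequencies lie between $1/2$ and $3/2$ times the uniform ones. By Lemma 1(b), its set has value at least $\gamma(1-\gamma)/2\ge\gamma/3$ if its level is at least $t$, and at most $4.5\gamma^2$ otherwise.

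A set of type (i) has value at most $(1+4\gamma)\gamma^2$. A set of type (ii) whose pair has level below $t$ has value at most $4.5\gamma^2+\gamma^2$. Both bounds are less than $6\gamma^2$. ∎

**Proof of Theorem 1.** Parts 1 and 2 are Lemmas 3 and 4. For part 3, fix an allowed $\gamma\le\alpha/24$, so that $n=\mathrm{poly}(\lambda)$.

The adversary generates signature keys with security parameter $\lambda^{\Omega(1)}$, chosen so that the signatures and the verification circuit $\mathrm{Ver}$ have size at most $\lambda$. Every polynomial horizon satisfies $T<d^d$ for large $\lambda$. The adversary signs $t=1,\dots,T$ to obtain tickets $m_t$, and outputs the rewards $f_{m_t}$.

By (3), the ticket $m_T$ belongs to an admissible pair. By Lemma 5(a), the set of this pair earns at least $\gamma/3$ in every round.

Given an efficient policy, a forger simulates it as follows. In round $t$, it applies Lemma 3 to $S_t$ and outputs the returned ticket if its level is at least $t$. Otherwise it requests a signature on $t$ and passes $f_{m_t}$ to the policy. An output in round $t$ is a forgery, since only $1,\dots,t-1$ have been signed.

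By Fact 3(a) and Lemma 5(b), with probability $1-o(1)$ the policy earns at most $6\gamma^2$ in every round. Its expected $\alpha$-regret is therefore at least $(\alpha\gamma/3-6\gamma^2-o(1))T\ge\gamma^2T$. ∎

## 6 Extensions

**Necessity of One-Way Functions.** The assumption in Theorem 1 is the weakest possible for that statement.

**Theorem 2.** *If some constraint family has an offline $\alpha$-approximation and an efficient adversary refutes $\alpha$ on it, then one-way functions exist.*

The proof is in Appendix D. Together, the two theorems give the following characterization.

**Corollary 1.** *For WTP rewards, the following are equivalent.*

1. *One-way functions exist.*
2. *On some constraint family, an efficient adversary refutes a ratio that is achievable offline.*
3. *For every $\varepsilon\in(0,1/2)$, there is a family with polynomial-time membership and offline ratio $1-1/e-\varepsilon$ on which efficient adversaries refute every constant ratio using coverage rewards.*

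**Worst-Case Setting.** Regret in [1] is a supremum over all reward sequences, including those that are hard to generate. For this notion, a worst-case hypothesis also suffices. Let $\mathrm P^{\mathrm{NP}[Q]}$ and $\mathrm{BPP}^{\mathrm{NP}[Q]}$ denote deterministic and randomized polynomial time with $Q$ adaptive NP queries, on inputs of length $N$.

**Theorem 3.** *If some constant ratio is attainable online on the family of Theorem 1, then*
$$\mathrm P^{\mathrm{NP}[O(\log N\log\log N)]}\subseteq\mathrm{BPP}^{\mathrm{NP}[O(\log N)]}.$$

The proof is in Appendix E.

**Dynamic and Bandit Settings.** Both lower bounds carry over to these settings. Dynamic regret is at least static regret, and a full-information policy can simulate a bandit policy.

## 7 Conclusion

If one-way functions exist, the reductions for linear rewards under arbitrary constraints and for WTP rewards under matroids have no common generalization, even at a constant loss in the ratio. Any such failure that an efficient adversary can enforce requires one-way functions. Our construction has only $n^{O(\log\log n)}$ levels, so it leaves open whether a quasi-polynomial reduction exists. It is also open whether the gap for coverage rewards can be polynomial in $n$, and whether a gap occurs under a classical constraint.

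## References

[1] T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi, S. Ioannidis. Online submodular maximization via online convex optimization. arXiv:2309.04339, 2023.

[2] M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NeurIPS, 2008.

[3] N. Harvey, C. Liaw, T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. NeurIPS, 2020.

[4] S. Kakade, A. Kalai, K. Ligett. Playing games with approximation algorithms. SIAM J. Comput., 2009.

[5] D. Garber. Efficient online linear optimization with approximation algorithms. NeurIPS, 2017.

[6] E. Hazan, W. Hu, Y. Li, Z. Li. Online improper learning with an approximation oracle. NeurIPS, 2018.

[7] M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis, J. Wortman Vaughan. Oracle-efficient online learning and auction design. FOCS, 2017.

[8] A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT, 2020.

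[9] R. Niazadeh, N. Golrezaei, J. Wang, F. Susan, A. Badanidiyuru. Online learning via offline greedy algorithms. EC, 2021.

[10] T. Roughgarden, J. Wang. An optimal algorithm for online unconstrained submodular maximization. arXiv:1806.03349, 2018.

[11] Z. Wan, Z. Zhang. Bandit submodular maximization under matroid constraints: learning compressed exchange policy. arXiv:2608.24627, 2026.

[12] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.

[13] E. Bampis, D. Christou, B. Escoffier, N. K. Thang. Online learning for min-max discrete problems. arXiv:1907.05944, 2019.

[14] M. Pedramfar, R. Khanna, C. J. Quinn, V. Aggarwal. Tilted convexity and an exact offline-online separation. arXiv:2611.03472, 2026.

[15] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. SIAM J. Comput., 1994.

[16] M. Bun. A computational separation between private learning and online learning. NeurIPS, 2020.

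[17] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC, 2011.

[18] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. J. ACM, 1998.

[19] U. Feige, J. Kilian. Two-prover protocols: low error at affordable rates. SIAM J. Comput., 2000.

[20] J. A. Bondy. Induced subsets. J. Combin. Theory B, 1972.

[21] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.

[22] A. Ta-Shma, D. Zuckerman. Extractor codes. IEEE Trans. Inf. Theory, 2004.

[23] R. Impagliazzo, L. Levin. No better ways to generate hard NP instances than picking uniformly at random. FOCS, 1990.

[24] J. Krajíček. Fragments of bounded arithmetic and bounded query classes. Trans. AMS, 1993.

[25] M. Krentel. The complexity of optimization problems. J. Comput. Syst. Sci., 1988.

[26] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Program., 1978.

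[27] V. Guruswami, M. Sudan. List decoding algorithms for certain concatenated codes. STOC, 2000.

[28] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput., 2006.

[29] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

[30] J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC, 1990.

[31] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS, 1989.

# Appendices

We ignore the exponentially small errors caused by sampling with fair coins. The constants leave room for them.

## A Proof of Lemma 1

### A.I Parameters and Tests

The function $z\mapsto\min\{1,\ln(1/z)\}/(1-z)$ extends continuously to $[0,1]$. Approximate it within $\gamma$ by a rational polynomial, multiply by $1-z$, and substitute $z=e^{-x}$. This gives coefficients $\kappa_1,\dots,\kappa_K$ with
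$$\Big|\min\{1,x\}-\sum_j\kappa_j(1-e^{-jx})\Big|\le\gamma\min\{1,x\}\qquad\text{for all }x\ge0.\tag{5}$$
Let $M_0=\sum_jj|\kappa_j|$, and let $\zeta\le\min\{1/2,\gamma/M_0\}$ be the inverse of a power of two. Set
$$R_0=2/\zeta,\qquad\xi_0=\gamma/R_0,\qquad p=16/\xi_0,\qquad\delta=1/p^2.$$

Write a level $t$ in base $d$ as $t_1\dots t_d$, with the most significant digit first. Let $E$ be the additive group of functions $\{0,\dots,d-1\}\to\mathbb Z_p$, and let $\Sigma=\mathbb Z_p^d$. Both have tame size $p^d$. For $u\in E$, define
$$\mathrm{ev}_t(u)=(u(t_1),\dots,u(t_d))\in\Sigma.$$

**Lemma 6.** *In tame time one can construct a set $W\supseteq E$ of $\Sigma$-valued variables and a list of tests, each reading $a=a(\gamma)$ variables. Both $a$ and the number of tests are powers of two. The following can also be done in tame time.*

*(a) From a valid ticket $m$ of level $t$, compute an assignment $\Pi_m:W\to\Sigma$ that passes all tests and equals $\mathrm{ev}_t$ on $E$.*

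*(b) From an assignment $\Pi$ that passes more than a $\delta$ fraction of the tests, compute a valid ticket whose level $t$ satisfies $\Pi=\mathrm{ev}_t$ on all but a $\delta$ fraction of $E$.*

*Proof.* Identify the elements of $\Sigma$ with bit strings. For a ticket $m$ of level $t$, let $x(m)$ have two halves. The first is $\mathrm{Enc}(m)$, from Fact 1 with $\nu=1/2$. The second lists the inner products $\langle\mathrm{ev}_t(u),z\rangle$ modulo 2, for $(u,z)\in E\times\Sigma$. Repeat the shorter half until the lengths agree.

A circuit of tame size recognizes the strings $x(m)$ with $m$ valid. Apply Fact 2 to it with parameter $\delta/8$. Let $W$ consist of $E$, the positions of $x$, and the auxiliary positions. At a Boolean position, only the first bit of the assigned symbol is read.

A test consists of one PCP test and $\lceil(4/\delta)\ln(1/\delta)\rceil$ independent checks. A check picks a random position $(u,z)$ of the second half and compares its bit with $\langle\Pi(u),z\rangle$. Pad the arity to a power of two. Part (a) is then immediate.

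Under the hypothesis of (b), there is a valid $m$ such that each half of $x$ is within distance $\delta/4$ of the corresponding half of $x(m)$. Moreover, a single check fails with probability at most $\delta/4$. Hence $\langle\Pi(u),z\rangle\ne\langle\mathrm{ev}_t(u),z\rangle$ for at most a $\delta/2$ fraction of pairs, and so $\Pi(u)\ne\mathrm{ev}_t(u)$ for at most a $\delta$ fraction of $u$. List-decode the first half, and keep a valid candidate with this agreement. ∎

The remaining parameters are
$$\beta=\delta/(2a),\qquad R_1=2/(\beta\zeta),\qquad\xi_1=\gamma/R_1,\qquad J=1/\xi_1^2.$$
They too depend only on $\gamma$.

Let $\mathcal D$ be the equal mixture of a uniform element of $E$ and a uniform one of the $a$ variables of a uniform test. For $Z\subseteq W$, a uniform element of $E$ lies in $Z$ with probability at most $2\mathcal D(Z)$. A uniform test reads a variable of $Z$ with probability at most $2a\mathcal D(Z)$.

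### A.II The Sets $X_\tau$

Let $U$ be the set of all partial assignments $\varphi$ to at most $J+a+2$ variables of $W$. Whenever we write $\varphi(A)$ for a variable or a tuple $A$, we require that $\varphi$ is defined on it.

**Guards.** A guard of type $i\in\{0,1\}$ draws a tuple $A\sim\mathcal D^{J+i}$. It marks each string of $\Sigma^{J+i}$ with probability $\xi_i$, pairwise independently. The guard is the set of all $\varphi$ for which $\varphi(A)$ is marked. Let $G$ be the union of $R_0$ guards of type 0 and $R_1$ guards of type 1, all independent.

**Comparison set.** Independently draw:

- a tuple $A\sim\mathcal D^J$;
- a uniform test $\psi$;
- a uniform $h\in E$;
- a $(1/\xi_0)$-wise independent uniform map $b\mapsto(u_b,v_b)$ from $\Sigma^J$ to $E\times\mathbb Z_p$.

Let $i(\varphi)$ be the first coordinate in which $\varphi(h)$ and $\mathrm{ev}_\tau(h)$ differ, or $d$ if there is none. Let $\chi_i\in E$ be the function $x\mapsto\mathbf 1[x\le\tau_i]$.

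The set $Y_\tau$ contains $\varphi$ if the following two conditions hold. First, $\varphi$ is defined on $A$, on $h$ and on the variables of $\psi$, and it passes $\psi$. Second, with $b=\varphi(A)$ and $i=i(\varphi)$,
$$\varphi(u_b+s\chi_i)_i=v_b\qquad\text{for some }s\in\mathbb Z_p.$$

Finally, an independent coin sets $X_\tau=G\cup Y_\tau$ with probability $\gamma$, and $X_\tau=\emptyset$ otherwise. The seed consists of the $O_\gamma(\log\lambda)$ fair bits behind all these choices, and its distribution does not depend on $\tau$.

### A.III Parts (a), (b) and (d)

Part (a) holds by construction.

For (d), fix a seed and the value of $\mathrm{ev}_\tau(h)$. The set $\{\varphi\in Y_\tau\setminus G:i(\varphi)=i\}$ then depends only on $i$ and the digit $\tau_i$. These $d^2$ sets, together with $G$, form a palette. There are $q|\Sigma|$ palettes.

For (b), say that $h$ *separates* $t$ and $\tau$ if $t=\tau$, or if $h(t_i)\ne h(\tau_i)$ at their first differing digit $i$. This fails with probability at most $1/p$. When $t=\tau$, put $i=d$.

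If $h$ separates and $\varphi(h)=\mathrm{ev}_t(h)$, then $i(\varphi)=i$. Moreover, $\chi_i(t_i)=\mathbf 1[t\le\tau]$, so
$$\mathrm{ev}_t(u_b+s\chi_i)_i=u_b(t_i)+s\cdot\mathbf 1[t\le\tau].$$
For a fixed $Q\subseteq E$, let $\mathcal E(Q)$ be the event that some $s$ satisfies both $u_b+s\chi_i\in Q$ and $\mathrm{ev}_t(u_b+s\chi_i)_i=v_b$. Then
$$\Pr[\mathcal E(Q)]=|Q|/|E|\ \text{ if }t\le\tau,\qquad\Pr[\mathcal E(Q)]\le1/p\ \text{ if }t>\tau.\tag{6}$$
Indeed, in the first case the unique solution $s=v_b-u_b(t_i)$ is independent of $u_b$, so $u_b+s\chi_i$ is uniform. In the second case the event requires $u_b(t_i)=v_b$.

Let $C_m$ consist of all restrictions of $\Pi_m$ that lie in $U$. By (6) with $Q=E$, the set $Y_\tau$ meets $C_m$ with probability at least $1-1/p$ if $t\le\tau$, and at most $2/p$ otherwise. The set $G$ meets $C_m$ with probability at most $R_0\xi_0+R_1\xi_1=2\gamma$. Since $2/p\le\gamma$, part (b) follows.

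### A.IV Extraction from a Clause

Write $P_\tau(C)=\Pr[X_\tau\cap C\ne\emptyset]$.

**Lemma 7.** *From any $C\subseteq U$, one can compute in tame time a list $\mathcal T(C)$ of valid tickets with the following property. If $\tau\le\tau'$ and no listed level lies in $(\tau,\tau']$, then $|P_{\tau'}(C)-P_\tau(C)|\le\zeta P_\tau(C)$.*

*Proof.* For a tuple $A$ of variables, let $L(A)=\{\varphi(A):\varphi\in C\}$.

For $A\in W^J$, call a variable $x$ *ambiguous* if $L(A,x)$ contains two strings that differ only in the last coordinate. Let $Z_A$ be the set of ambiguous variables. For $b\in L(A)$, let $\Pi_{A,b}(x)$ be a symbol $z$ with $(b,z)\in L(A,x)$, or a default symbol if there is none. By definition,
$$\varphi\in C,\quad\varphi(A)=b,\quad x\in\mathrm{dom}(\varphi)\setminus Z_A\quad\Longrightarrow\quad\varphi(x)=\Pi_{A,b}(x).\tag{7}$$
Form $\mathcal T(C)$ by applying Lemma 6(b) to every $\Pi_{A,b}$ that passes more than a $\delta$ fraction of the tests.

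*Step 1: guards detect long lists.* Let $\pi_i$ be the probability that one guard of type $i$ meets $C$. Given its tuple $A$, the number of marked strings in $L(A)$ has mean $\mu=\xi_i|L(A)|$ and second moment at most $\mu+\mu^2$. It is therefore positive with probability at least $\mu/(1+\mu)$. Hence
$$\mathbb E_{A\sim\mathcal D^{J+i}}\min\{1,\xi_i|L(A)|\}\le2\pi_i.\tag{8}$$

*Step 2: ambiguity is rare.* Call a coordinate of $A'\sim\mathcal D^{J+1}$ critical if two strings of $L(A')$ differ only there. At most $|L(A')|^2$ coordinates are critical, and by symmetry all coordinates are equally likely to be critical. The choice of $J$ and (8) give
$$\mathbb E_A\,\mathcal D(Z_A)\le\mathbb E_{A'}\min\Big\{1,\frac{|L(A')|^2}{J+1}\Big\}\le2\pi_1.$$
Thus $\Pr[\mathcal D(Z_A)>\beta]\le2\pi_1/\beta$.

*Step 3: one label.* Fix the tuple $A$ of the comparison set, with $\mathcal D(Z_A)\le\beta$, and fix $b\in L(A)$. Let $H_b^\tau$ be the event that some $\varphi\in C\cap Y_\tau$ has $\varphi(A)=b$. Given $\psi$ and $h$, this event is determined by $(u_b,v_b)$. We claim that
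$$\mathbb E_{\psi,h}\big|\Pr[H_b^\tau\mid\psi,h]-\Pr[H_b^{\tau'}\mid\psi,h]\big|\le\xi_0.\tag{9}$$

Suppose first that $\Pi_{A,b}$ passes at most a $\delta$ fraction of the tests. By (7), both events are impossible unless $\psi$ reads a variable of $Z_A$ or is passed by $\Pi_{A,b}$. This has probability at most $2a\beta+\delta=2\delta\le\xi_0$.

Otherwise, let $t$ be the level extracted from $\Pi_{A,b}$. Call $u\in E$ *bad* if $u\in Z_A$ or $\Pi_{A,b}(u)\ne\mathrm{ev}_t(u)$. At most a $2\beta+\delta\le2\delta$ fraction of $E$ is bad.

Let $Q$ be the set of $u\in E$ for which some $\varphi\in C$ with $\varphi(A)=b$ is defined on $u$, on $h$ and on the variables of $\psi$, and passes $\psi$. This set depends neither on $\tau$ nor on $(u_b,v_b)$.

Except with probability $2\delta+1/p$, the element $h$ is not bad and separates $t$ and $\tau$. Fix such an $h$, and let $i$ be as in Section A.III. Except with probability $2p\delta$, none of the $p$ points $u_b+s\chi_i$ is bad. In that case, (7) shows that $H_b^\tau$ coincides with $\mathcal E(Q)$. By (6),
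$$\mathbb E_{\psi,h}\Big|\Pr[H_b^\tau\mid\psi,h]-\mathbf 1[t\le\tau]\frac{|Q|}{|E|}\Big|\le2\delta+\frac1p+2p\delta+\frac1p\le\frac6p.$$
The same bound holds for $\tau'$. Since $t\notin(\tau,\tau']$, the two indicators agree. As $12/p\le\xi_0$, this proves (9).

*Step 4: all labels.* Let $y_\tau=\Pr[Y_\tau\cap C\ne\emptyset]$, and fix $A$ with $\mathcal D(Z_A)\le\beta$. If $|L(A)|\le1/\xi_0$, then for each of the two levels the events $H_b$, $b\in L(A)$, are independent given $\psi$ and $h$. By (9), the probabilities of the two unions differ by at most $\xi_0|L(A)|$. If the list is longer, they differ by at most 1. Steps 1 and 2 now give
$$|y_\tau-y_{\tau'}|\le2\pi_0+2\pi_1/\beta=\zeta(R_0\pi_0+R_1\pi_1).$$

Let $\bar\pi=(1-\pi_0)^{R_0}(1-\pi_1)^{R_1}$ be the probability that $G$ misses $C$, so that $P_\tau(C)=\gamma(1-\bar\pi+\bar\pi y_\tau)$. The probability that exactly one guard meets $C$ is at least $\bar\pi(R_0\pi_0+R_1\pi_1)$ and at most $1-\bar\pi$. Therefore
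$$|P_{\tau'}(C)-P_\tau(C)|=\gamma\bar\pi\,|y_{\tau'}-y_\tau|\le\zeta\gamma(1-\bar\pi)\le\zeta P_\tau(C).\qquad∎$$

### A.V Part (c)

Suppose that $N_0$ potentials are given. For a potential $\Psi(X)=\min\{1,w(X)\}$ and an index $j\le K$, consider the random clause $C$ that contains each $\varphi$ independently with probability $1-e^{-jw(\varphi)}$. Define
$$F_j(\tau)=\mathbb E\big[1-e^{-jw(X_\tau)}\big].$$
Then $F_j(\tau)=\mathbb E_C\,P_\tau(C)$ and $F_j(\tau)\le j\,\mathbb E\Psi(X_\tau)$.

For each pair $(\Psi,j)$, draw $N_1=\lceil4N_0KM_0/(\gamma\rho)\rceil$ such clauses. Output all their lists $\mathcal T(C)$, together with a ticket of level 0.

Fix $\tau^*$, and let $\tau$ be the largest output level not exceeding it. Let $\mathrm{top}(C)$ be the largest level of $\mathcal T(C)$ not exceeding $\tau^*$, or 0 if there is none. By exchangeability, a fresh clause has a strictly larger top than all $N_1$ samples from its distribution with probability at most $1/N_1$. By Markov's inequality and a union bound, with probability at least $1-\gamma/2$ every pair $(\Psi,j)$ satisfies
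$$\Pr_C[\mathrm{top}(C)>\tau]\le\rho/(2M_0).$$

On this event, Lemma 7 gives $|F_j(\tau^*)-F_j(\tau)|\le j\zeta\,\mathbb E\Psi(X_\tau)+\rho/(2M_0)$. Applying (5) at both levels, and using $\zeta M_0\le\gamma$, we obtain
$$(1-\gamma)\,\mathbb E\Psi(X_{\tau^*})\le\sum_j\kappa_jF_j(\tau^*)\le(1+2\gamma)\,\mathbb E\Psi(X_\tau)+\rho/2.$$
Dividing by $1-\gamma$ proves (c). ∎

## B Proof of Lemma 2

The decoder does not know $\tau$, and there are too many levels to try. We therefore replace the unknown set $X_\tau(\omega)$ by short tuples of palette members, which can be enumerated. Put $\eta=\gamma^4$.

**A polynomial.** The function $\vartheta\mapsto\min\{1,(d+1)\sin^2(\vartheta/2)\}$ is even, $2\pi$-periodic and $\sqrt{d+1}$-Lipschitz. By Jackson's theorem, a cosine polynomial of degree $K=O(\sqrt d/\eta)$ approximates it uniformly within $\eta/4$. The coefficients of this polynomial have absolute value at most 4.

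Substitute $x=\sin^2(\vartheta/2)$. By the Chebyshev recurrence, $\cos(i\vartheta)$ is a polynomial in $x$ whose coefficients have absolute sum at most $7^i$. We obtain a polynomial $P$ of degree at most $K$, with absolute coefficient sum at most $7^{K+1}$, that is within $\eta/4$ of $\min\{1,(d+1)x\}$ on $[0,1]$.

Set $\nu=\eta/(2q\,7^{K+1})$. Since $d=\lceil\log_2\lambda\rceil$, both $1/\nu$ and $(d^2+2)^K$ are tame.

**The code.** Regard tickets and seeds as polynomials in $\mathbb F_2[Z]$. Take $\mathrm{Enc}$ from Fact 1 with parameter $\nu$, for messages long enough to hold the product of a ticket and a seed. Its length $k_0$ is tame. Repeat it to length $k$, and define
$$\mathrm{cw}(m)_j=\big(\mathrm{Enc}(Z^im)_j\big)_{0\le i<\log_2q}.$$
By linearity, $\langle z,\mathrm{cw}(m)_j\rangle=\mathrm{Enc}(zm)_j$ for every $z\in\Omega$.

**Decoding.** Write $g_j=\sum_\ell c_{j\ell}\Psi_{j\ell}$ as in (1), so that $\sum_\ell c_{j\ell}\le1$. For a tuple $\mathbf B$ of at most $K$ members of one palette, define
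$$F_j(\mathbf B)=\sum_\ell c_{j\ell}\prod_{B\in\mathbf B}\Psi_{j\ell}(B)\in[0,1].$$

Suppose that $m=(\tau,\sigma)$ satisfies (2). For each seed $\omega$, decompose $X_\tau(\omega)$ into pieces $B_i$ as in Lemma 1(d). Every potential satisfies $\Psi(X_\tau(\omega))=\min\{1,\sum_i\Psi(B_i)\}$. Hence
$$\hat g_j(\omega)=\sum_\ell c_{j\ell}\,P\Big(\frac1{d+1}\sum_i\Psi_{j\ell}(B_i)\Big)$$
is within $\eta/4$ of $g_j(X_\tau(\omega))$, and (2) gives
$$\sum_{\omega\in\Omega}\sum_j\hat g_j(\omega)\big(\mathbf 1[\omega_j=\omega]-1/q\big)\ge\eta k/2.$$

Expanding $P$ writes $\hat g_j(\omega)$ as a linear combination of the numbers $F_j(\mathbf B)$. Its coefficients do not depend on $j$, and their absolute sum is at most $7^{K+1}$. So some $\omega$ and $\mathbf B$ satisfy
$$\Big|\sum_jF_j(\mathbf B)\big(\mathbf 1[\omega_j=\omega]-1/q\big)\Big|\ge\nu k.$$

Now use the identities
$$\mathbf 1[\omega_j=\omega]-\frac1q=\frac1q\sum_{z\ne0}(-1)^{\langle z,\omega_j+\omega\rangle},\qquad F_j(\mathbf B)=\int_0^1\mathbf 1[F_j(\mathbf B)\ge v]\,dv.$$
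They yield a seed $z\ne0$ and a threshold set $I=\{j:F_j(\mathbf B)\ge v\}$ such that $|\sum_{j\in I}(-1)^{\langle z,\omega_j\rangle}|\ge\nu k$.

The indicator of $I$ is the average of the sign vectors $\mathbf 1$ and $2\cdot\mathbf 1_I-\mathbf 1$. Up to sign, one of these two has inner product at least $\nu k$ with $((-1)^{\langle z,\omega_j\rangle})_j$. Multiplying it coordinatewise by $(-1)^{\langle z,r_j\rangle}$ gives a word that agrees with $\mathrm{Enc}(zm)$ on at least a $(1+\nu)/2$ fraction of positions.

The algorithm tries every palette, tuple, nonzero $z$, threshold set and sign vector. It list-decodes each resulting word and divides the messages by $z$. The number of trials is a tame multiple of $k$, and one of them produces $m$. ∎

## C Proof of Lemma 4

We first record a bound under limited independence.

**Lemma 8.** *If $Z_1,\dots,Z_k\in[0,1]$ are $D$-wise independent and $D$ is even, then*
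$$\mathbb E\min\Big\{1,\sum_jZ_j\Big\}\ge\Big(1-\frac1e-\frac1{D!}\Big)\min\Big\{1,\sum_j\mathbb EZ_j\Big\}.$$

*Proof.* After scaling the variables down, we may assume that $\mu=\sum_j\mathbb EZ_j\le1$. Let $e_i$ be the elementary symmetric polynomials, and let $B=\sum_{i=1}^D(-1)^{i-1}e_i$. The Bonferroni inequalities give
$$\min\Big\{1,\sum_jZ_j\Big\}\ge1-\prod_j(1-Z_j)\ge B(Z).$$
Independence gives $\mathbb EB(Z)=B(\mathbb EZ)$. By Bonferroni again,
$$B(\mathbb EZ)\ge1-\prod_j(1-\mathbb EZ_j)-e_{D+1}(\mathbb EZ)\ge1-e^{-\mu}-\frac{\mu}{D!}.$$
Finally, $1-e^{-\mu}\ge(1-1/e)\mu$. ∎

Algorithm 1 runs in polynomial time, since expectations over seeds can be computed by enumeration and $|\mathcal R|=k^D$. The functions passed to Lemma 2 take values in $[0,1]$, because $g_j(U)\le M/(\gamma k')$ for $j\notin H$.

Let $S^*$ be an optimal set, with value $\mathrm{OPT}$. The ground set is a union of $1/\gamma^2$ feasible sets, so subadditivity gives
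$$\sum_\ell c_\ell=f(V)\le\mathrm{OPT}/\gamma^2.\tag{10}$$

If $S^*$ is of type (i), Step 1 already attains $(1-1/e)\mathrm{OPT}$. Otherwise, $S^*$ is contained in the union of a set $S(m^*,\mathbf r^*)$ and a collection $B^*$ of $k'$ blocks. Here $(m^*,\mathbf r^*)$ is admissible, with level $\tau^*$ and seeds $\boldsymbol\omega^*$.

Condition on the event of Lemma 1(c) for $\tau^*$, and consider the iteration of Step 3 for the level $\tau$ that it provides. If the decoding step finds $(m^*,\mathbf r^*)$, then its greedy completion attains $(1-1/e)\mathrm{OPT}$. Assume from now on that it does not.

**The relaxation is large.** By Lemma 2,
$$\sum_{j\notin H}g_j(X_{\tau^*}(\omega_j^*))\le\sum_j\mathbb E\,g_j(X_{\tau^*})+\gamma^4k\cdot\frac M{\gamma k'}.$$
If $M=0$, this holds trivially for any set $H$ of $\gamma k'$ blocks. The last term equals $\gamma M$. By Lemma 1(c) and (10),
$$\sum_j\mathbb E\,g_j(X_{\tau^*})\le(1+4\gamma)\sum_j\mathbb E\,g_j(X_\tau)+\gamma\,\mathrm{OPT}.$$
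Since $|B^*\cup H|\le(1+\gamma)k'$, we also have $\sum_{j\in B^*\cup H}g_j(U)\le(1+\gamma)M$. Combining these three bounds with (4) gives
$$\mathrm{OPT}\le\sum_\ell c_\ell(1-\theta_\ell)+\sum_jg_j(S_j^*)\le(1+4\gamma)\Lambda_\tau+\gamma\,\mathrm{OPT}.$$
Thus $\Lambda_\tau\ge(1-5\gamma)\mathrm{OPT}$.

**Rounding preserves it.** Let $S$ be the rounded set, before the feasibility check. For each $\ell$, the variables $\Psi_{\ell j}(S_j)$ are $D$-wise independent. Lemma 1(a) gives $\mathbb E\Psi_{\ell j}(X_\tau)\le\gamma\Psi_{\ell j}(U)$, so
$$\mathbb E\,\Psi_{\ell j}(S_j)\ge\mathbb E\,\Psi_{\ell j}(X_\tau)+(1-\gamma)^2y_j\Psi_{\ell j}(U).$$
By Lemma 8,
$$\mathbb Ef(S)\ge(1-1/e-\varepsilon/2)(1-2\gamma)\Lambda_\tau\ge(1-1/e-\varepsilon/2-7\gamma)\,\mathrm{OPT}.$$

By Chebyshev's inequality, more than $k'$ blocks are added with probability at most $1/(\gamma^4k)$. Together with (3), this shows that $S$ is infeasible with probability at most $5q^2/(\gamma^4k)\le\gamma^3$. By (10), discarding infeasible outcomes costs at most $\gamma\,\mathrm{OPT}$. Failure of Lemma 1(c) costs at most another $\gamma\,\mathrm{OPT}$.

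The final ratio is at least $1-1/e-\varepsilon/2-9\gamma>1-1/e-\varepsilon$. ∎

## D Proof of Theorem 2

Suppose that one-way functions do not exist, and fix an efficient adversary. Let $N(\lambda)$ be an increasing polynomial bound on $n$, and take $T=\lambda N(\lambda)$. A policy can recover $\lambda$ from $T$.

Let $\bar f_t$ be the conditional expectation of $f_t$, given the instance and $f_1,\dots,f_{t-1}$. For each $S$, the differences $f_t(S)-\bar f_t(S)$ form a martingale difference sequence with conditional ranges of length 1. Hoeffding's lemma and the maximal inequality over at most $2^N$ sets give
$$\mathbb E\max_{S\in\mathcal X}\sum_tf_t(S)\le\sum_t\mathbb E\max_{S\in\mathcal X}\bar f_t(S)+\sqrt{NT}.$$

Consider first an ideal policy. In round $t$, it draws $T$ independent samples from the conditional law of $f_t$. Their mean $\hat f_t$ is a WTP function, and the policy plays the output of the offline algorithm on $\hat f_t$. The same maximal inequality gives $\mathbb E\max_S|\hat f_t(S)-\bar f_t(S)|\le\sqrt{N/T}$. Since $S_t$ and $f_t$ are conditionally independent,
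$$\mathbb Ef_t(S_t)=\mathbb E\bar f_t(S_t)\ge\alpha\,\mathbb E\max_{S\in\mathcal X}\bar f_t(S)-2\sqrt{N/T}.$$
The ideal policy therefore has expected $\alpha$-regret at most $3\sqrt{NT}$.

To implement it, let $F$ map a round $t$ and the adversary's coins to $t$, the instance and $f_1,\dots,f_{t-1}$. Encode $t$ so that each round has probability at least $1/(2T)$. Apply Fact 3(b) with error $T^{-3}$. To draw a sample, invert the observed history and rerun the adversary on the returned coins. Use the zero function if the inversion fails.

For infinitely many $\lambda$, each sample is within expected total variation distance $2/T^2$ of the ideal one. There are $T$ samples per round, so each round's expected reward changes by at most $2/T$. The resulting efficient policy has expected $\alpha$-regret at most $3\sqrt{NT}+2=o(T)$ for these $\lambda$. Hence the adversary does not refute $\alpha$. ∎

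## E Proof of Theorem 3

Suppose that $\alpha$ is attainable online, and fix an allowed $\gamma\le\alpha/24$. Consider a polynomial-time machine that makes exactly $Q=O(\log N\log\log N)$ NP queries on inputs of length $N$.

Following Krentel [25], read a string of $Q$ answers as a level, with the first answer most significant and "yes" as 1. A ticket is valid if it contains a witness for each query answered "yes" in the run that follows these answers. The largest valid level is then the true answer string. For a suitable $\lambda=\mathrm{poly}(N)$, this defines an instance with $d^d\ge2^Q$.

Choose a polynomial $T$ for which the policy's regret bound is at most $\gamma^2T$. Fix any valid tickets $m_1,\dots,m_T$, and use the rewards $f_{m_t}$. By (3) and Lemma 5(a), the policy's expected average reward is at least $\alpha\gamma/3-\gamma^2\ge7\gamma^2$. With probability at least $\gamma^2$, some round $t$ therefore has reward above $6\gamma^2$. By Lemma 5(b), the set played in that round reveals a ticket whose level is at least that of $m_t$.

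Draw coins for polynomially many independent copies of the policy. There are only $2^{\mathrm{poly}(N)}$ ticket sequences. So, with probability at least $2/3$, on every valid sequence some copy reveals such a ticket. Assume that this holds, and keep the coins fixed.

For $i<T$, let $\mathrm{best}(m_1,\dots,m_i)$ be the maximum of 0, the levels of $m_1,\dots,m_i$, and the levels revealed by the copies in rounds $1,\dots,i+1$. This value is computable in polynomial time. Call a sequence of valid tickets *surprising* if each $m_{i+1}$ has level greater than $\mathrm{best}(m_1,\dots,m_i)$. By the choice of coins, no surprising sequence has length $T$.

Whether a surprising sequence of a given length exists is an NP question. Binary search finds the maximum length $T^*<T$ with $O(\log N)$ queries. For every surprising sequence of length $T^*$, the value of $\mathrm{best}$ is the largest valid level, since otherwise the sequence could be extended.

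One more NP query asks whether there is a surprising sequence of length $T^*$ whose $\mathrm{best}$ value is an accepting answer string. Its answer is the output of the original machine. ∎
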